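# The Lattice of Adversarial Bayes Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the adversarial Bayes classifier is not unique up to degeneracy, its equivalence classes form a nontrivial lattice under inclusion. We ask which lattices occur for absolutely continuous data distributions. In dimension three or more, they are exactly the closed sublattices of the Hilbert cube. In one dimension, they are exactly the lattices of unions of intervals with endpoints in two suitable closed sets. A finite distributive lattice occurs in the plane iff a string graph lies between the cover graph and the comparability graph of its underlying poset. These results hold for every norm and every positive perturbation radius. The finite lattices can be realized with everywhere positive densities and a unique Bayes classifier.

## 1. Introduction

Small perturbations of the input can change the prediction of an accurate classifier [16]. The *adversarial classification risk* accounts for this phenomenon by counting a point as an error whenever some nearby point receives the wrong label. Its minimizers, the *adversarial Bayes classifiers*, are the targets of robust learning.

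Frank [8] introduced an equivalence relation on these minimizers, called *equivalence up to degeneracy*, and characterized the distributions with a single equivalence class. The distinction matters for algorithms: for absolutely continuous data, adversarial training with a convex loss is consistent precisely when there is one class [7]. Frank's examples also show that uniqueness can fail in different ways. Some distributions have two classes, while others have an interval of them.

In this paper, we ask: *what are all the ways in which uniqueness can fail?* The equivalence classes form a lattice under inclusion. This lattice records which ties can be broken independently, which choices force others, and which choices vary continuously. Without an adversary, the question has a short answer. Points where the two labels are equally likely can be labeled arbitrarily, so a single nontrivial lattice accounts for every absolutely continuous distribution in every dimension.

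With an adversary, that lattice never occurs, and the answer depends on the dimension. We determine all the possibilities when $d=1$ and when $d\ge3$, and all the finite possibilities when $d=2$. Informally, ties on the line constrain only their neighbors. Ties in the plane interact like crossing curves. In three dimensions, any countable system of implications between threshold decisions can be realized.

## 2. Background

### 2.1. Bayes and adversarial Bayes classifiers

We use the setting of [8]. The finite Borel measures $\mathbb P_0$ and $\mathbb P_1$ on $\mathbb R^d$ describe the data with labels $-1$ and $+1$. **Throughout, $\mathbb P=\mathbb P_0+\mathbb P_1$ is absolutely continuous with respect to Lebesgue measure $\mu$.** The densities are $p_0$ and $p_1$, and $\eta=d\mathbb P_1/d\mathbb P$. Multiplying both measures by the same positive constant changes no minimizer, so we do not normalize $\mathbb P$.

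A classifier is a Borel set $A$ of points labeled $+1$. Up to null sets, a Bayes classifier consists of $\{\eta>1/2\}$ and an arbitrary measurable subset of $\{\eta=1/2\}$. If the Bayes classifier is not unique, then the Bayes classifiers modulo null sets form an atomless measure algebra.

Fix a norm $\|\cdot\|$ and a radius $\epsilon>0$. We write $B(z,\rho)$ for an open ball and set $A^\epsilon=A\oplus\overline{B(0,\epsilon)}$. An *adversarial Bayes classifier* is a minimizer of
$$R^\epsilon(A)=\mathbb P_1\big((A^C)^\epsilon\big)+\mathbb P_0(A^\epsilon).$$
Minimizers exist [9, Theorem 1], and they are closed under finite unions and intersections [4]. Two minimizers $A_1,A_2$ are *equivalent up to degeneracy* if every Borel set between $A_1\cap A_2$ and $A_1\cup A_2$ is a minimizer. We rely on the following characterization.

**Proposition 2.1** ([8, Proposition 5.1 and Lemma 5.4]). *For adversarial Bayes classifiers $A_1,A_2$, the following are equivalent:*

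1. *$A_1$ and $A_2$ are equivalent up to degeneracy.*
2. *$A_1^\epsilon=A_2^\epsilon$ up to a $\mathbb P_0$-null set.*
3. *$(A_1^C)^\epsilon=(A_2^C)^\epsilon$ up to a $\mathbb P_1$-null set.*

### 2.2. Lattices and string graphs

The *Hilbert cube* is $[0,1]^{\mathbb N}$ with the product topology and the coordinatewise order. A *sublattice* is a nonempty subset closed under the coordinatewise maximum and minimum of two points. A closed sublattice contains the coordinatewise supremum and infimum of each of its nonempty subsets.

Let $Q$ be a finite poset. An *up-set* is a subset $I$ such that $p\in I$ and $p\le q$ imply $q\in I$. We write $\mathcal U(Q)$ for the lattice of up-sets and ${\uparrow}q$ for $\{p:p\ge q\}$. Birkhoff's theorem [2] states that every finite distributive lattice is isomorphic to $\mathcal U(Q)$ for a poset $Q$ that is unique up to isomorphism.

A *cover* is a pair $p<q$ with no element strictly between. The *cover graph* of $Q$ has an edge for each cover, and the *comparability graph* has an edge for each pair $p<q$.

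A *string graph* is the intersection graph of a finite family of nonempty compact connected subsets of the plane. By thickening, approximating, and perturbing, one can take these sets to be polygonal curves that meet in finitely many transversal crossings, with only two strands through each crossing; see [11, Section 2].

## 3. Main results

### Definitions

**Definition 3.1.** Let $\mathcal L$ be the set of equivalence classes of adversarial Bayes classifiers. Write $a\le b$ if some member of $a$ is contained in some member of $b$. For a fixed norm on $\mathbb R^d$ and a fixed $\epsilon>0$, a lattice *occurs* if it is isomorphic to $\mathcal L$ for some absolutely continuous distribution.

Lemma 5.1 verifies that $\mathcal L$ is a complete lattice. The one-element lattice always occurs, for instance when $p_0=2p_1$. The next definition describes the answer on the line.

**Definition 3.2.** Two relatively closed subsets $\mathfrak a,\mathfrak b$ of $(0,1)$ form an *endpoint pair* if there is no point of $(0,1)$ at which both accumulate from the same side. Let $\mathcal I(\mathfrak a,\mathfrak b)$ consist of the sets $E\subset(0,1)$ whose indicator is a step function with locally finitely many jumps in $(0,1)$, all upward jumps lying in $\mathfrak a$ and all downward jumps in $\mathfrak b$. These sets are taken modulo null sets and ordered by inclusion.

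### Theorem statements

Each statement holds for every norm and every $\epsilon>0$. The first is a restriction common to all dimensions.

**Theorem 3.3.** *The lattice $\mathcal L$ is isomorphic to a closed sublattice of the Hilbert cube. The isomorphism is a homeomorphism when $\mathcal L$ carries the metric $\mathbb P_0(A_1^\epsilon\triangle A_2^\epsilon)$.*

**Corollary 3.4.** *A nontrivial atomless measure algebra does not occur in any dimension.*

Thus the way in which uniqueness fails for Bayes classifiers is impossible at every positive radius. In three or more dimensions, Theorem 3.3 is the only restriction.

**Theorem 3.5.** *Let $d\ge3$. A lattice occurs iff it is isomorphic to a closed sublattice of the Hilbert cube.*

The line is much more rigid.

**Theorem 3.6.** *Let $d=1$. A lattice with more than one element occurs iff it is isomorphic to $\mathcal I(\mathfrak a,\mathfrak b)$ for an endpoint pair $(\mathfrak a,\mathfrak b)$.*

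The endpoint pair can be computed. First discard the data on which the smallest and largest adversarial Bayes classifiers incur the same loss (Lemma 5.3). Then apply the following result to the quantile functions of the remaining data.

**Proposition 3.7.** *Let $x,y:(0,1)\to\mathbb R$ be strictly increasing functions with $|x-y|\le2\epsilon$ that push Lebesgue measure forward to $\mathbb P_1$ and $\mathbb P_0$, respectively. Then*
$$\mathfrak a=\{m:x(m+)-y(m-)\ge2\epsilon\},\qquad \mathfrak b=\{m:y(m+)-x(m-)\ge2\epsilon\}$$
*form an endpoint pair, and $\mathcal L\cong\mathcal I(\mathfrak a,\mathfrak b)$.*

Here, and whenever $d=1$, we normalize the norm to be $|\cdot|$. The procedure in [8, Section 3] finds all classes by comparing the risks of candidate sets. By Proposition 3.7, no further comparisons are needed once the two extreme classes are known.

For finite lattices, we answer the question in every dimension. By Theorem 3.3, only distributive lattices need to be considered.

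**Theorem 3.8.** *Let $Q$ be a finite poset.*

- *If $d=1$, then $\mathcal U(Q)$ occurs iff the cover graph of $Q$ is a disjoint union of paths.*
- *If $d=2$, then $\mathcal U(Q)$ occurs iff some string graph with vertex set $Q$ contains the cover graph and is contained in the comparability graph.*
- *If $d\ge3$, then $\mathcal U(Q)$ always occurs.*

*Whenever $\mathcal U(Q)$ occurs, it occurs for a distribution with $p_0,p_1>0$ on all of $\mathbb R^d$ and a unique Bayes classifier.*

We do not classify the infinite lattices in the plane, and our constructions of infinite lattices use densities that may vanish.

### Paper outline

Section 4 gives examples. Section 5 develops general tools and proves Theorem 3.3 and Corollary 3.4. Section 6 proves Theorem 3.5, Section 7 proves Proposition 3.7 and Theorem 3.6, and Section 8 proves Theorem 3.8. Section 9 discusses related works. Three technical proofs are deferred to the appendix.

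## 4. Examples

The first two examples apply Proposition 3.7.

**Example 4.1** (An interval with two isolated points). Consider [8, Example 4.5], in which $\mathbb P$ is uniform on $[-1,1]$, with $\eta=1/4$ on the left half and $\eta=3/4$ on the right half. The quantile functions of the two classes satisfy
$$x(m)-y(m)=\tfrac83\min\left(m,\tfrac14,1-m\right).$$
At $\epsilon=1/3$ we obtain $\mathfrak a=[1/4,3/4]$ and $\mathfrak b=\emptyset$, so $\mathcal L$ is the chain $\{0\}\cup[1/4,3/4]\cup\{1\}$. For $\epsilon>1/3$ both sets are empty, and $\mathcal L$ has two elements.

**Example 4.2** (Fibonacci numbers). Let $y(m)=m$ and $x(m)=m+2\epsilon\sin(n\pi m)$, where $2\epsilon n\pi<1$. Both densities are smooth and positive on $[0,1]$. There are $n$ possible endpoints, which alternate between $\mathfrak a$ and $\mathfrak b$. Hence $\mathcal L=\mathcal U(Q)$ for the zigzag $q_0<q_1>q_2<\cdots$ on $n+1$ elements. For $n=0,1,2,3,\dots$, there are $2,3,5,8,\dots$ equivalence classes.

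The next two examples show that the three cases of Theorem 3.8 differ.

**Example 4.3** (The plane but not the line). Let $Q$ have a least element, a greatest element, and two incomparable elements between them. Its cover graph is a $4$-cycle, which is a string graph. The six-element lattice $\mathcal U(Q)$ therefore occurs iff $d\ge2$.

**Example 4.4** (Subgraph lattices). Let $G$ be a finite graph. Order its vertices and edges by placing each edge below its two endpoints. The up-sets of this poset are the subgraphs of $G$. The cover graph and the comparability graph both equal $G$ with every edge subdivided once, which is a string graph iff $G$ is planar [6, 15]. Thus the lattice of subgraphs of $G$ occurs in the plane iff $G$ is planar. For $G=K_{3,3}$, it occurs iff $d\ge3$.

**Example 4.5** (A function space). Evaluation at the rationals identifies the $1$-Lipschitz functions $[0,1]\to[0,1]$ with a closed sublattice of the Hilbert cube. By Theorem 3.5, there is a single distribution on $\mathbb R^3$ whose equivalence classes are parametrized by these functions, with inclusion corresponding to the pointwise order.

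## 5. The lattice in any dimension

### 5.1. Optimal pairs

From now on, set $r=2\epsilon$ and
$$N(S)=\{y:\operatorname{dist}(y,S)<r\}.$$
We will use the standard fact that
$$\mu\{z:\operatorname{dist}(z,S)=\rho\}=0\qquad\text{for every set $S$ and every }\rho>0.\tag{5.1}$$
Indeed, let $z$ belong to this level set, and move a distance $t<\rho$ from $z$ toward a nearest point of $\overline S$. The open ball of radius $t$ around the resulting point lies in $B(z,2t)$ and misses the level set. Hence the level set has no density points.

Call a pair of Borel sets $(U,W)$ *admissible* if $N(U)\subset W$. An admissible pair is *optimal* if it minimizes
$$J(U,W)=\mathbb P_1(U^C)+\mathbb P_0(W).$$
The set $U$ represents the points that are robustly labeled $+1$, while $W$ represents those that can be perturbed to receive this label. We identify two pairs if their first entries agree $\mathbb P_1$-a.e. and their second entries agree $\mathbb P_0$-a.e.

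**Lemma 5.1.** *There is a bijection $a\mapsto(U_a,W_a)$ from $\mathcal L$ to the optimal pairs, with the following properties.*

1. *For all $a,b\in\mathcal L$, we have $\mathbb P_1(U_a-U_b)=\mathbb P_0(W_a-W_b)$. This number vanishes iff $a\le b$.*
2. *Suprema and infima of nonempty countable families exist and are given by entrywise unions and intersections. An arbitrary nonempty family has a supremum and an infimum, each equal to that of a countable subfamily.*
3. *If $F_a$ is the support of $\mathbb P_1|_{U_a}$, then $(F_a,N(F_a))$ represents $a$.*

*Proof.* For a classifier $A$, set
$$U_A=\{x:\operatorname{dist}(x,A^C)\ge\epsilon\},\qquad W_A=\{y:\operatorname{dist}(y,A)<\epsilon\}.$$
If $x\in U_A$ and $\|x-y\|<r$, then the midpoint of $x$ and $y$ lies in $A$, so $y\in W_A$. Thus this pair is admissible, and $J(U_A,W_A)=R^\epsilon(A)$ by (5.1).

Conversely, given an admissible $(U,W)$, the classifier $A=\{z:\operatorname{dist}(z,U)<\epsilon\}$ satisfies $U_A\supset U$ and $W_A\subset W$. The two problems therefore have the same minimum, and every optimal pair comes from an adversarial Bayes classifier. Proposition 2.1 now gives the bijection.

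Countable unions and intersections of admissible pairs are admissible. Moreover,
$$J(U\cup U',W\cup W')+J(U\cap U',W\cap W')=J(U,W)+J(U',W'),$$
and $J$ is continuous along monotone sequences. Hence countable unions and intersections of optimal pairs are optimal.

Comparing $(U_b,W_b)$ with $(U_a\cup U_b,W_a\cup W_b)$ gives the identity in item 1. Nested classifiers give nested pairs. Conversely, if $U_a\subset U_b$ almost everywhere, then the open $\epsilon$-neighborhoods of $U_a\cap U_b$ and $U_b$ are nested members of $a$ and $b$.

For item 2, choose a countable subfamily that maximizes the $\mathbb P_1$-measure of the union of the first entries. This union contains the first entry of every member of the family, up to a null set. The argument for infima is analogous.

Finally, $U_a\cap F_a$ has full measure in $U_a$ and is dense in $F_a$. Therefore $N(F_a)\subset W_a$, while $F_a\supset U_a$ almost everywhere. Optimality forces both inclusions to be equalities almost everywhere. ∎

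Our constructions use the following form of complementary slackness for the transport dual of [1, 13].

**Lemma 5.2.** *Let $\gamma$ be a finite measure concentrated on $\{(x,y):\|x-y\|\le r\}$. Suppose that $\mathbb P_1$ is its first marginal and that $\mathbb P_0$ is its second marginal plus a measure $\nu\ge0$. An admissible pair $(U,W)$ is optimal iff $\nu(W)=0$ and*
$$y\in W\ \Longrightarrow\ x\in U\qquad\text{for $\gamma$-a.e. }(x,y).$$
*In this case, $\mathbf 1_U(x)=\mathbf 1_W(y)$ holds $\gamma$-a.e.*

*Proof.* If $x\in U$ and $\|x-y\|\le r$, then $\operatorname{dist}(y,U)\le r$. By (5.1) and absolute continuity, $\mathbf 1_U(x)\le\mathbf 1_W(y)$ holds $\gamma$-a.e. Now
$$J(U,W)-J(\emptyset,\emptyset)=\int\big(\mathbf 1_W(y)-\mathbf 1_U(x)\big)\,d\gamma+\nu(W),$$
and both terms are nonnegative. ∎

Call a distribution *tied* if both $\emptyset$ and $\mathbb R^d$ are adversarial Bayes classifiers. For a tied distribution, $\mathbb P_0$ and $\mathbb P_1$ have the same mass, and every Borel set $S$ satisfies
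$$\mathbb P_0(N(S))\ge\mathbb P_1(S),\qquad\text{with equality iff $(S,N(S))$ is optimal.}\tag{5.2}$$

**Lemma 5.3.** *Suppose that $\mathcal L$ has more than one element. Let $F_-\subset F_+$ be the sets $F_a$ for its least and greatest elements. Then*
$$\mathbb P_1'=\mathbb P_1|_{F_+-F_-},\qquad \mathbb P_0'=\mathbb P_0|_{N(F_+)-N(F_-)}$$
*define a tied distribution whose lattice is isomorphic to $\mathcal L$.*

*Proof.* Send an admissible pair $(U,W)$ to the admissible pair
$$\big((U\cap F_+)\cup F_-,\ (W\cap N(F_+))\cup N(F_-)\big).$$
The value of $J$ on the image is $\mathbb P_1'(U^C)+\mathbb P_0'(W)$ plus a constant, and the map fixes every $(F_a,N(F_a))$. It therefore induces an order isomorphism between the optimal pairs of the two distributions, modulo their respective null sets. The pairs $(\emptyset,\emptyset)$ and $(\mathbb R^d,\mathbb R^d)$ are sent to the least and greatest elements. ∎

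### 5.2. Embedding in the Hilbert cube—proof of Theorem 3.3

Write $b\lhd a$ if every nonempty family $\mathcal S\subset\mathcal L$ with $\sup\mathcal S\ge a$ has a member $c\ge b$. In particular, $b\lhd a$ implies $b\le a$.

The next lemma is where $\epsilon>0$ is essential. A classifier that robustly labels any part of a small ball $+1$ must misclassify the opposite class throughout a larger ball.

**Lemma 5.4.** *There is a countable set $\mathcal B\subset\mathcal L$, containing the least element, such that $a=\sup\{b\in\mathcal B:b\lhd a\}$ for every $a\in\mathcal L$.*

*Proof.* For each ball $B=B(z,\delta)$ with rational center and rational radius $\delta<r$, define
$$b_B=\inf\{c\in\mathcal L:\mathbb P_1(U_c\cap B)>0\}$$
whenever this family is nonempty. Let $\mathcal B$ consist of these elements and the least element.

Every $c$ in the family satisfies $W_c\supset B(z,r-\delta)$. By item 2 of Lemma 5.1, $W_{b_B}$ also contains this ball up to a $\mathbb P_0$-null set.

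Suppose that $B$ meets $F_a$, so that $\mathbb P_1(U_a\cap B)>0$. If $\sup\mathcal S\ge a$, then countably many sets $U_c$ with $c\in\mathcal S$ cover $U_a$ almost everywhere. One of them meets $B$ in positive measure, and this $c$ satisfies $c\ge b_B$. Thus $b_B\lhd a$.

As $B$ ranges over the rational balls that meet $F_a$, the balls $B(z,r-\delta)$ cover $N(F_a)$. Items 1 and 3 of Lemma 5.1 show that the supremum in the statement is at least $a$. The reverse inequality is immediate. ∎

The remaining step is a countable version of a theorem of Raney [14]; see Appendix A for a proof.

**Lemma 5.5.** *A complete lattice satisfying the conclusion of Lemma 5.4 has an order embedding $\Phi$ into $[0,1]^{\mathbb N}$ that preserves all nonempty suprema and infima.*

*Proof of Theorem 3.3.* The image $\Phi(\mathcal L)$ is a sublattice. If $\Phi(a_n)\to t$, then
$$\Phi(\liminf a_n)=t=\Phi(\limsup a_n),$$
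so the image is closed. Furthermore, $\liminf a_n$ and $\limsup a_n$ are the same element $a$. By Lemma 5.1, $\mathbf 1_{W_{a_n}}\to\mathbf 1_{W_a}$ holds $\mathbb P_0$-a.e. Hence $\Phi^{-1}$ is a continuous bijection from a compact space to a metric space, and is a homeomorphism. ∎

*Proof of Corollary 3.4.* In a closed sublattice of the Hilbert cube, every sequence has a subsequence whose lower and upper limits agree. An atomless probability space contains a sequence of independent events of probability $1/2$. Along every subsequence, their lower limit is null and their upper limit has full measure. ∎

## 6. The lattice in three or more dimensions—proof of Theorem 3.5

Let $K$ be a closed sublattice of the Hilbert cube with more than one element. We store each coordinate as the position of a decision boundary inside a thin folded sheet. We then impose the constraints defining $K$ by extending arms from one sheet toward another. The third dimension keeps different pairs of arms apart.

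### 6.1. Describing a sublattice by rules

Delete the coordinates that are constant on $K$. Rescale the others so that $K$ contains the constant sequences $0$ and $1$. Then list each coordinate infinitely many times. These operations do not change the isomorphism type of $K$.

A *rule* is an implication
$$t_i>s\ \Longrightarrow\ t_j\ge s',$$
where $i\ne j$, and $s\in[0,1)$ and $s'\in(0,1]$ are rational. A rule is *valid* if every point of $K$ obeys it.

**Lemma 6.1.** *A point of $[0,1]^{\mathbb N}$ belongs to $K$ iff it obeys every valid rule.*

See Appendix B for a proof. Enumerate the valid rules by $n=1,2,\dots$

### 6.2. The distribution

By rescaling space, assume that $r=1$. The norm is differentiable almost everywhere. Its differential at a point $z$ of differentiability is the unique functional $\ell$ of dual norm one with $\ell(z)=\|z\|$. These differentials cannot all be proportional, since the norm would then be the absolute value of one functional.

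We can therefore choose unit vectors $e_1,e_2$ at which the norm has linearly independent differentials $\ell_1,\ell_2$. By uniqueness of the norming functionals, there is a $\kappa\in(0,1/3]$ with
$$|\ell_1(e_2)|,\ |\ell_2(e_1)|\le1-3\kappa.\tag{6.1}$$
Complete $\ell_1,\ell_2$ to a basis of the dual space by functionals $\ell_3,\dots,\ell_d$ of dual norm one that vanish on $e_1$ and $e_2$. We use the coordinates $z_k=\ell_k(z)$, each of which is $1$-Lipschitz.

For $i\in\mathbb N$, set
$$u_{i1}=z_1-10i,\qquad u_{i2}=z_2+10i,\qquad f_i=\max(u_{i1},u_{i2}).$$
The $i$th *spine* is the union of the two *half-spines*
$$\{0<u_{i\sigma}<\kappa,\ -1<u_{i\tau}\le u_{i\sigma}\},\qquad(\sigma,\tau)=(1,2),(2,1).$$

Suppose that rule $n$ is $t_i>s\Rightarrow t_j\ge s'$. Take $(\sigma,\tau)=(1,2)$ if $i<j$, and $(\sigma,\tau)=(2,1)$ otherwise. Write $u=u_{i\sigma}$, $v=u_{j\tau}$, and $D=10|i-j|$. Then
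$$f_i=\max(u,v-D),\qquad f_j=\max(u-D,v).$$
Attach the *arm* $G_n$ to spine $i$ and the arm $H_n$ to spine $j$, where
$$\begin{aligned}G_n&=\{\kappa s<u<\kappa,\quad 2-2\kappa<v<D,\quad |z_3-10n|<1\},\\ H_n&=\{-2<u<D,\quad 0<v<\kappa s',\quad |z_3-10n|<1\}.\end{aligned}$$

The *sheet* $O_i$ is the open set formed by spine $i$ and its arms. The *level* of a point $x\in O_i$ is $f_i(x)/\kappa$. A half-spine carries all levels in $(0,1)$, while $G_n$ carries the levels $(s,1)$ and $H_n$ carries the levels $(0,s')$. The two halves of a spine meet at every level. Each arm meets one half-spine at every level that the arm carries.

For $x\in O_i$, define $y(x)=x+e_\sigma$, where $\sigma$ is the first index with $f_i(x)=u_{i\sigma}(x)$.

**Lemma 6.2.** *The sheets are pairwise disjoint and have the following properties.*

1. *Let $x,x'$ lie in the union of the sheets, with $\|x-y(x')\|<1$. Then either they lie in the same sheet and $x'$ has strictly lower level than $x$, or $x\in G_n$ and $x'\in H_n$ for some $n$.*
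2. *For every level $l$ carried by $G_n$ and every level $l'$ carried by $H_n$, there are $x\in G_n$ and $x'\in H_n$ at these levels with $\|x-y(x')\|<1$.*

*Proof.* Different spines are at distance greater than $2$, by their $z_1$ coordinates. The same holds for arms of different rules, by their $z_3$ coordinates. It also holds for an arm and the spine of another sheet, by the coordinate $u$ for $G_n$ and the coordinate $v$ for $H_n$. Finally, $G_n$ and $H_n$ have disjoint ranges of $v$. Thus the sheets are disjoint.

Suppose that $\|x-y(x')\|<1$. If $x,x'\in O_i$ and $y(x')=x'+e_\sigma$, then
$$f_i(x)\ge u_{i\sigma}(x)>u_{i\sigma}(x'+e_\sigma)-1=f_i(x').$$
If $x,x'$ lie in different sheets, then $\|x-x'\|<2$ forces them to lie in the two arms of one rule. The arrangement $x\in H_n$, $x'\in G_n$ is impossible, because (6.1) would give
$$v(y(x'))-v(x)>(2-2\kappa)-(1-3\kappa)-\kappa=1.$$

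For item 2, choose $x'$ with
$$u(x')=\kappa l-(2-\kappa)\ell_\sigma(e_\tau),\qquad v(x')=\kappa l',\qquad x'_3=10n,$$
and let $x=x'+(2-\kappa)e_\tau$. Since $-2<u(x')<3$, we have $x'\in H_n$. Since $u(x)=\kappa l$ and $v(x)=2-\kappa+\kappa l'$, we have $x\in G_n$. Lastly, $\|x-y(x')\|=1-\kappa$. ∎

Let $\mathbb P_1$ have an integrable density that is positive exactly on $O=\bigcup_iO_i$. Let $\mathbb P_0$ be its image under $y$. This measure is absolutely continuous because $y$ is piecewise a translation. By Lemma 5.2, the pair $(U,N(U))$ is optimal iff
$$y(x)\in N(U)\ \Longrightarrow\ x\in U\qquad\text{for $\mu$-a.e. }x\in O.\tag{6.2}$$

### 6.3. Identifying the optimal pairs

*Proof of Theorem 3.5.* Necessity is Theorem 3.3. For sufficiency, define
$$U_t=\bigcup_i\{x\in O_i:f_i(x)<\kappa t_i\},\qquad t\in[0,1]^{\mathbb N}.$$
The spines show that $U_t\subset U_{t'}$ almost everywhere iff $t\le t'$.

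Let $t\in K$, and suppose that $\|x-y(x')\|<1$ with $x\in U_t$ and $x'\in O$. In the first case of Lemma 6.2, item 1, we immediately have $x'\in U_t$. In the second case, $x\in G_n$ implies $t_i>s$. Rule $n$ then gives $t_j\ge s'$, so $x'\in H_n\subset U_t$. Thus (6.2) holds, and $(U_t,N(U_t))$ is optimal.

It remains to show that there are no other optimal pairs. Represent an optimal pair as $(F,N(F))$ with $F$ closed. Let $C$ be a half-spine or an arm of $O_i$. It is convex, and $f_i=u_{i\sigma}$ on $C$ for some $\sigma$. Its interior is dense in $C$, and $y(x)=x+e_\sigma$ there. Because $F$ is closed and $N(F)$ is open, (6.2) improves to a pointwise statement:
$$x\in C\ \text{ and }\ x+e_\sigma\in N(F)\quad\Longrightarrow\quad x\in F.\tag{6.3}$$

We claim that if $x\in F\cap O_i$, then $F$ contains every $x'\in O_i$ of strictly lower level. First suppose that $x$ and $x'$ lie in the same piece $C$, and let $h=x'-x$. Then $\ell_\sigma(h)<0$, so for a sufficiently large integer $M$,
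$$\|e_\sigma+h/M\|=1+\ell_\sigma(h)/M+o(1/M)<1.$$
Applying (6.3) successively to $x+h/M,\ x+2h/M,\dots,x'$ proves that $x'\in F$.

In general, pass from $x$ into a half-spine, then into the other half-spine if necessary, and then into the piece containing $x'$. Consecutive pieces meet at every level that they both carry, and the levels of each piece form an open interval. The transfer points can therefore be chosen with strictly decreasing levels between those of $x$ and $x'$. The claim follows from the previous case.

Let $t_i$ be the supremum of the levels in $F\cap O_i$, with $t_i=0$ if this set is empty. Each level set is $\mu$-null, so the claim gives $F=U_t$ up to a $\mathbb P_1$-null set.

Finally, consider rule $n$ and suppose that $t_i>s$. Apply item 2 of Lemma 6.2 with $l\in(s,t_i)$ and any $l'\in(0,s')$. Then $x\in F$, and (6.3) gives $x'\in F$. Hence $t_j\ge s'$. By Lemma 6.1, $t\in K$, and so $\mathcal L\cong K$. ∎

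## 7. The lattice in one dimension—proofs of Proposition 3.7 and Theorem 3.6

*Proof of Proposition 3.7.* The functions $x(m+)-y(m-)$ and $y(m+)-x(m-)$ are upper semicontinuous, so $\mathfrak a$ and $\mathfrak b$ are closed. If both accumulated at $m$ from the right, then $x(m+)-y(m+)$ would be at least $r$ and at most $-r$. The same contradiction arises on the left. Thus they form an endpoint pair.

Let $\gamma$ be the image of Lebesgue measure under $m\mapsto(x(m),y(m))$. For an optimal pair $(U,N(U))$, Lemma 5.2 gives
$$E:=x^{-1}(U)=y^{-1}(N(U))\quad\text{a.e.}$$
The assignment $U\mapsto E$ is an order embedding modulo null sets. Every component of $N(U)$ has length at least $2r$, so only finitely many components meet a bounded set. Hence $\mathbf 1_E$ agrees almost everywhere with a step function that has locally finitely many jumps.

Suppose that $m$ is a downward jump. There are $m_1<m<m_2$, arbitrarily close to $m$, with $x(m_1)\in U$ and $y(m_2)\notin N(U)$. Thus $|y(m_2)-x(m_1)|\ge r$. On the other hand,
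$$y(m_2)-x(m_1)>y(m_2)-x(m_2)\ge-r.$$
Consequently $y(m_2)-x(m_1)\ge r$, and taking limits gives $m\in\mathfrak b$. Similarly, upward jumps lie in $\mathfrak a$.

Conversely, represent $E\in\mathcal I(\mathfrak a,\mathfrak b)$ by the union of the open intervals on which its step function equals one. Let $U=x(E)$, which is Borel because $x$ is monotone. Take $m_1\in E$ and a point $m_2\notin E$ that is not a jump. If $m_1<m_2$, then some $m\in\mathfrak b$ lies strictly between them, and
$$y(m_2)-x(m_1)\ge y(m+)-x(m-)\ge r.$$
If $m_2<m_1$, a point of $\mathfrak a$ similarly gives $x(m_1)-y(m_2)\ge r$. Therefore $y(m_2)\notin N(U)$, and $(U,N(U))$ is optimal by Lemma 5.2. ∎

*Proof of Theorem 3.6.* For necessity, Lemma 5.3 allows us to assume that the distribution is tied and that both measures have mass one. The quantile functions $x$ of $\mathbb P_1$ and $y$ of $\mathbb P_0$ are strictly increasing because there are no atoms. Applying (5.2) to half-lines gives
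$$\mathbb P_1((-\infty,s])\le\mathbb P_0((-\infty,s+r]),\qquad \mathbb P_0((-\infty,s])\le\mathbb P_1((-\infty,s+r]).$$
Hence $|x-y|\le r$, and Proposition 3.7 applies.

For sufficiency, let $(\mathfrak a,\mathfrak b)$ be an endpoint pair. The set $Z=\mathfrak a\cap\mathfrak b$ has no accumulation point in $(0,1)$. On each component $C$ of $(0,1)-Z$, define
$$\alpha=\min\big(1,\operatorname{dist}(\cdot,\mathfrak a\cap C)\big),\qquad \beta=\min\big(1,\operatorname{dist}(\cdot,\mathfrak b\cap C)\big),\qquad \varphi=\frac{\beta-\alpha}{\beta+\alpha}.$$
By the definition of an endpoint pair, $\alpha+\beta>0$ on the closure of $C$ in $(0,1)$. Thus $\varphi$ is locally Lipschitz on that closure. It takes values in $[-1,1]$, and within $C$ it equals $1$ exactly on $\mathfrak a$ and $-1$ exactly on $\mathfrak b$.

Let $y$ be locally absolutely continuous off $Z$, with derivative $1+r|\varphi'|$, and let it jump upward by $2r$ at each point of $Z$. Set $x=y+r\varphi$ off $Z$, and make both functions left-continuous. Both have derivative at least one almost everywhere and nonnegative jumps. They are therefore strictly increasing and push Lebesgue measure forward to absolutely continuous measures. Also, $|x-y|\le r$.

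Off $Z$, the sets in Proposition 3.7 are $\{\varphi=1\}$ and $\{\varphi=-1\}$. At a point $m\in Z$,
$$x(m+)-y(m-)=2r+r\varphi(m+)\ge r,\qquad y(m+)-x(m-)=2r-r\varphi(m-)\ge r.$$
Thus these sets are exactly $\mathfrak a$ and $\mathfrak b$. ∎

## 8. Finite lattices—proof of Theorem 3.8

We reduce the problem to finite point sets. Given $X,Y\subset\mathbb R^d$, consider the bipartite graph on $X\sqcup Y$ that joins $x\in X$ to $y\in Y$ when $\|x-y\|<r$.

**Definition 8.1.** A *configuration* for $Q$ consists of sets $X,Y$ and a labeling $\lambda:X\sqcup Y\to Q$ such that:

- (C1) Every edge $xy$ satisfies $\lambda(x)\le\lambda(y)$.
- (C2) The vertices with any given label induce a connected graph with at least one edge.
- (C3) For every cover $p<q$, some edge $xy$ has $\lambda(x)=p$ and $\lambda(y)=q$.

Every configuration contains a finite one. Choose an edge for each cover and an edge within each label, and add finite paths connecting the chosen vertices within each label.

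### 8.1. From a distribution to a configuration

The following lemma is a continuum analogue of the Dulmage–Mendelsohn decomposition [5].

**Lemma 8.2.** *If $\mathcal U(Q)$ occurs in $\mathbb R^d$, then $Q$ has a configuration in $\mathbb R^d$.*

*Proof.* We may assume that $Q\ne\emptyset$ and, by Lemma 5.3, that the distribution is tied. Let $(U_I,W_I)$ be the optimal pair corresponding to the up-set $I$. Define
$$X_q=U_{{\uparrow}q}-U_{{\uparrow}q-\{q\}},\qquad Y_q=W_{{\uparrow}q}-W_{{\uparrow}q-\{q\}}.$$
By Lemma 5.1, $\mathbb P_1(X_q)=\mathbb P_0(Y_q)>0$.

The map $I\mapsto U_I$ preserves unions and intersections almost everywhere. If $q\notin I$, then $I\cap{\uparrow}q\subset{\uparrow}q-\{q\}$, so $X_q\cap U_I$ is null. Removing minimal elements one at a time shows that $U_I=\bigcup_{q\in I}X_q$ almost everywhere. Thus the sets $X_q$ partition $\mathbb R^d$ modulo $\mathbb P_1$. The same statements hold for $W_I$, $Y_q$, and $\mathbb P_0$.

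After deleting null sets, assume that the $X_q$ are pairwise disjoint and that $X_q\subset\operatorname{supp}(\mathbb P_1|_{X_q})$, and likewise for the $Y_q$. Give $X_q$ and $Y_q$ the label $q$.

**(C1):** Suppose that $x\in X_p$ is adjacent to $y\in Y_q$. Then $W_{{\uparrow}p}$ contains the neighborhood $B(x,r)$ of $y$. It meets $Y_q$ in positive measure, so $q\ge p$.

**(C2):** Let $S\subset X_q$ be Borel. Applying (5.2) to $S\cup\bigcup_{p>q}X_p$ and using (C1) gives
$$\mathbb P_0(N(S)\cap Y_q)\ge\mathbb P_1(S).\tag{8.1}$$
If equality holds, that union must agree almost everywhere with some $U_I$. In that case $S$ is null or has full measure in $X_q$.

Consider the graph induced on $X_q\sqcup Y_q$. By (8.1), its isolated vertices in $X_q$ form a null set. Each component containing an edge meets $X_q$ and $Y_q$ in relatively open sets of positive measure, so there are countably many such components. Apply (8.1) to each of them and sum. Because $\mathbb P_1(X_q)=\mathbb P_0(Y_q)$, equality must hold for every component. Hence there is exactly one such component, and it has full measure on both sides. Delete the isolated vertices.

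**(C3):** Suppose that $p<q$ is a cover and that no edge joins $X_p$ to $Y_q$. Let $I={\uparrow}p-\{q\}$. The only element of $I$ below $q$ is $p$. By (C1), the set $S=\bigcup_{p'\in I}X_{p'}$ therefore satisfies $N(S)\subset\bigcup_{p'\in I}Y_{p'}$ up to a $\mathbb P_0$-null set. Equality holds in (5.2), which forces $I$ to be an up-set. This is a contradiction. ∎

### 8.2. The obstruction in the plane

The straight edges of a planar configuration can cross. We remove these crossings by sending a particle along each edge and letting a single flow carry all the particles.

**Lemma 8.3.** *Let $X,Y$ be finite subsets of a normed plane. There are compact connected sets $D_x$ and $T_y$ such that the $D_x$ are pairwise disjoint, the $T_y$ are pairwise disjoint, and*
$$D_x\cap T_y\ne\emptyset\iff\|x-y\|<r.$$

*Proof.* Let $\rho\in[0,r)$ bound the lengths of the edges. Choose $\delta>0$ with $\rho+4\delta<r$, small enough that the closed $\delta$-balls around the points of $X$ are pairwise disjoint, and likewise for $Y$.

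For each edge $e=xy$, choose $a_e\in B(y,\delta)$ and $b_e\in B(x,\delta)$. A generic choice makes $a_e-a_{e'}$ and $b_e-b_{e'}$ linearly independent whenever $e\ne e'$. The particles
$$z_e(t)=(1-t)a_e+tb_e,\qquad 0\le t\le1,$$
then never collide, so they stay at least some distance $\delta'>0$ apart.

Let $\chi$ be a smooth function supported in $B(0,\delta'/2)$, with $0\le\chi\le1$ and $\chi(0)=1$. The vector field
$$V(t,z)=\sum_e\chi\big(z-z_e(t)\big)(b_e-a_e)$$
has norm at most $\rho+2\delta$, and each $z_e$ is one of its trajectories. Let $\Psi$ be its flow from time zero to time one, and set
$$D_x=\overline{B(x,\delta)},\qquad T_y=\Psi\big(\overline{B(y,\delta)}\big).$$
The $T_y$ are compact, connected, and pairwise disjoint because $\Psi$ is a homeomorphism. If $e=xy$ is an edge, then $b_e\in D_x\cap T_y$. Conversely, $T_y$ lies within distance $\rho+3\delta$ of $y$. If it meets $D_x$, then $\|x-y\|\le\rho+4\delta<r$. ∎

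### 8.3. Realization with positive densities

Call a configuration *separated* if points of $X$ with incomparable labels are more than $5r$ apart, and $\|x-y\|>r$ whenever $\lambda(x)\not\le\lambda(y)$.

**Lemma 8.4.** *If $Q$ satisfies the condition of Theorem 3.8 for dimension $d$, then it has a finite separated configuration in $\mathbb R^d$.*

The proof places points along a large drawing of $Q$ and leaves a gap at each crossing; see Appendix C.

**Lemma 8.5.** *If $Q$ has a finite separated configuration, then $\mathcal L\cong\mathcal U(Q)$ for a distribution with $p_0,p_1>0$ everywhere and a unique Bayes classifier.*

*Proof.* Choose $\delta\in(0,r/2)$ so that edges have length less than $r-2\delta$, while pairs $x\in X$, $y\in Y$ with $\lambda(x)\not\le\lambda(y)$ have distance greater than $r+2\delta$. Adjoin a least element $\bot$ to $Q$, and define
$$\begin{aligned}g(z)&=\max\big(\{\bot\}\cup\{\lambda(x):x\in X,\ \|x-z\|<r+\delta\}\big),\\ h(z)&=\min\big\{q:\mu\big(B(z,r)\cap\{g=q\}\big)>0\big\}.\end{aligned}$$
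The points of $X$ within distance $2r+\delta$ of $z$ have pairwise comparable labels. Thus both extrema exist, and they define Borel functions.

Every vertex has a neighbor with the same label. By the choice of $\delta$,
$$g=\lambda(y)\text{ on }B(y,\delta)\quad(y\in Y),\qquad h=\lambda(x)\text{ on }B(x,\delta)\quad(x\in X).\tag{8.2}$$
For the second identity, take $z\in B(x,\delta)$. Then $g\ge\lambda(x)$ on $B(z,r)$, and this ball contains $B(y,\delta)$ for a neighbor $y$ with label $\lambda(x)$.

Let
$$T=\{(x,y)\in\mathbb R^d\times\mathbb R^d:\|x-y\|<r,\ h(x)=g(y)\}.$$
For a parameter $\theta\in\mathbb R$, let $\gamma$ and $\nu$ have densities
$$\mathbf 1_T(x,y)\,e^{\theta x_1-\|x\|^2-\|y\|^2}\qquad\text{and}\qquad\mathbf 1_{\{g=\bot\}}(y)\,e^{-\|y\|^2}.$$
Define $\mathbb P_0,\mathbb P_1$ as in Lemma 5.2.

By the definition of $h$, every section of $T$ with fixed first entry has positive measure, so $p_1>0$. If $g(z)=q\ne\bot$, then the section with second entry $z$ contains a nonempty open subset of $B(x,\delta)$ for some $x\in X$ with label $q$. Together with the contribution of $\nu$, this gives $p_0>0$.

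For an up-set $I\subset Q$, let $U_I=\{h\in I\}$. If $z\in U_I$, then $g\in I$ almost everywhere on $B(z,r)$. Countably many such balls cover $N(U_I)$, so $g\in I$ almost everywhere on $N(U_I)$. By Lemma 5.2, $(U_I,N(U_I))$ is optimal. By (8.2), the map $I\mapsto U_I$ is an order embedding modulo null sets.

Conversely, let $(U,W)$ be optimal. Then $\mathbf 1_U(x)=\mathbf 1_W(y)$ for almost every $(x,y)\in T$. For an edge $xy$ within one label, $T$ contains $B(x,\delta)\times B(y,\delta)$. By (C2), there is therefore a constant $c_q\in\{0,1\}$ such that, almost everywhere, $\mathbf 1_U=c_q$ on the balls $B(x,\delta)$ with label $q$ and $\mathbf 1_W=c_q$ on the balls $B(y,\delta)$ with label $q$.

Fubini's theorem and the description of the sections now give $\mathbf 1_W=c_q$ almost everywhere on $\{g=q\}$. This also holds for $q=\bot$ with $c_\bot=0$, because $\nu(W)=0$. A second application gives $\mathbf 1_U=c_q$ almost everywhere on $\{h=q\}$. Hence $U=\{h\in I\}$ almost everywhere, where $I=\{q:c_q=1\}$.

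If $p<q$ is a cover and $c_p=1$, take the edge $xy$ from (C3). Then $U$ meets $B(x,\delta)$, so $W\supset B(y,\delta)$ and $c_q=1$. Thus $I$ is an up-set, and $\mathcal L\cong\mathcal U(Q)$ for every $\theta$.

It remains to choose $\theta$. Fix $z$ with $z_1\ne0$. As a function of $\theta$, the difference $p_1(z)-p_0(z)$ is the two-sided Laplace transform of a signed measure with Gaussian tails. This measure has a nonzero atom at $z_1$, coming from $p_1(z)$, since the contribution of $p_0(z)$ can have an atom only at $0$. The transform is a nonzero entire function and has countably many zeros. By Fubini's theorem, almost every $\theta$ gives $p_0\ne p_1$ almost everywhere. For these values, the Bayes classifier is unique. ∎

*Proof of Theorem 3.8.* Lemmas 8.4 and 8.5 prove sufficiency and the last assertion.

For necessity when $d=2$, take a finite configuration from Lemma 8.2 and apply Lemma 8.3. Let $S_q$ be the union of the sets $D_x$ and $T_y$ with label $q$. It is compact, and it is connected by (C2). Two distinct sets $S_p,S_q$ meet iff an edge joins these labels. By (C1) and (C3), their intersection graph lies between the cover graph and the comparability graph.

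For necessity when $d=1$, assume that $Q\ne\emptyset$ and write $\mathcal U(Q)\cong\mathcal I(\mathfrak a,\mathfrak b)$. Each $m\in\mathfrak a$ gives an element $(m,1)$, and each $m\in\mathfrak b$ gives an element $(0,m)$. Hence $\mathfrak a\cup\mathfrak b$ is finite and divides $(0,1)$ into finitely many cells.

Suppose that $m$ separates a left cell $C$ from a right cell $C'$. Declare $C<C'$ if $m\notin\mathfrak b$, and $C'<C$ if $m\notin\mathfrak a$. These relations orient a disjoint union of paths, so they are exactly the covers of the order that they generate. The up-sets of this order are the elements of $\mathcal I(\mathfrak a,\mathfrak b)$. By Birkhoff's theorem, this poset is isomorphic to $Q$. ∎

## 9. Related works

The closest works are [4] and [8]. Bungert, García Trillos, and Murray [4] show that minimizers are closed under unions and intersections, and obtain minimal and maximal solutions. Frank [8] defines the equivalence classes studied here, characterizes when there is only one, and computes them for several one-dimensional distributions. Neither work asks which lattices arise, and we are not aware of an earlier classification. More recently, Kim and Kwon [10] prove uniqueness of optimal potentials and robust classifiers for binary problems with regular transport costs and connected supports. Their hypotheses exclude the hard constraint $\|x-x'\|\le\epsilon$. Theorem 3.8 shows that, under this constraint, full support rules out none of the finite possibilities.

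The passage from classifiers to pairs of sets, and the duality behind Lemma 5.2, come from the transport formulations of Bhagoji, Cullina, and Mittal [1] and Pydi and Jog [13]. For finitely supported data, the problem becomes a minimum vertex cover problem in a bipartite graph. The description of its solutions by a poset goes back to Dulmage and Mendelsohn [5] and, for minimum cuts, to Picard and Queyranne [12]. Our results concern the additional restrictions imposed by a norm on $\mathbb R^d$ and by absolute continuity. Realization questions of this kind have a precedent in Blair's theorem that every finite distributive lattice is a lattice of stable matchings [3].

We borrow two ideas from lattice theory. The relation $\lhd$ and the interpolation argument in Appendix A belong to Raney's theory of completely distributive lattices [14]. Lemma 6.1 is a variant of the description of sublattices by constraints on pairs of coordinates, as in Topkis [17].

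## 10. Conclusion

We classified the lattices of adversarial Bayes classifiers in dimension one and in dimensions three and higher, as well as the finite lattices in the plane. These answers depend on neither the norm nor the radius. Two questions remain: which infinite lattices occur in the plane, and whether every closed sublattice of the Hilbert cube occurs in $\mathbb R^3$ with positive densities.

## Appendix A. Deferred proof from Section 5—proof of Lemma 5.5

By definition, $e\le b\lhd c\le a$ implies $e\lhd a$. Applying the hypothesis twice gives
$$a=\sup\{b\in\mathcal B:b\lhd b'\lhd a\text{ for some }b'\in\mathcal B\}.\tag{A.1}$$
If $e\lhd a$, then some $b$ in this family satisfies $b\ge e$, and so $e\lhd b'\lhd a$. Thus an element can be interpolated into any relation $e\lhd a$.

Fix a pair $b\lhd b'$ in $\mathcal B$. By repeated interpolation, choose elements $c_s$, indexed by the dyadic rationals in $[0,1]$, with $c_0=b$, $c_1=b'$, and $c_s\lhd c_t$ whenever $s<t$. Define
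$$\phi(a)=\sup\{s:c_s\le a\},\qquad\sup\emptyset=0.$$
This map is monotone. Let $\mathcal S$ be a nonempty family and let $s$ be dyadic.

If $s<\inf\phi(\mathcal S)$, then $c_s$ is a lower bound for $\mathcal S$, so $\phi(\inf\mathcal S)\ge s$. If $s<\phi(\sup\mathcal S)$, then $c_s\lhd c_t\le\sup\mathcal S$ for some $t>s$, so $\phi(a)\ge s$ for some $a\in\mathcal S$. Hence $\phi$ preserves nonempty infima and suprema.

If $a\not\le a'$, then (A.1) provides a pair $b\lhd b'\lhd a$ with $b\not\le a'$. The corresponding map has $\phi(a)=1$ and $\phi(a')=0$. Listing these countably many maps, with repetitions if necessary, gives the embedding $\Phi$. ∎

## Appendix B. Deferred proof from Section 6—proof of Lemma 6.1

Suppose that $t$ obeys every valid rule. If $i\ne j$ are copies of the same coordinate, then $t_i>s\Rightarrow t_j\ge s$ is valid for every rational $s\in(0,1)$, as is the rule with $i$ and $j$ exchanged. Thus $t_i=t_j$. By passing to a copy, $t$ also obeys every implication of the form $t_i>s\Rightarrow t_i\ge s'$, with $s,s'$ as in a rule, that holds on $K$.

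For each $i$ and each rational $s\in[0,t_i)$, define
$$k^{i,s}=\inf\{k\in K:k_i>s\}\in K.$$
The family is nonempty because it contains the constant sequence $1$. For every $j$ and every rational $s'\in(0,k^{i,s}_j]$, the implication $k_i>s\Rightarrow k_j\ge s'$ holds on $K$. Consequently $t\ge k^{i,s}$. On the other hand, $k^{i,s}_i\ge s$. Therefore $t$ is the supremum of the points $k^{i,s}$ and the constant sequence $0$, so $t\in K$. The converse is the definition of validity. ∎

## Appendix C. Deferred proof from Section 8—proof of Lemma 8.4

**Choosing two directions.** Suppose first that $d\ge2$. Let $e$ be an extreme point of the unit ball. Moving along the unit sphere from $e$ to $-e$ yields a unit vector $e'$ with
$$\|e+e'\|=\|e-e'\|=:k.$$
Since $e$ is the midpoint of $e+e'$ and $e-e'$, extremality gives $k>1$. Each of the convex functions $t\mapsto\|e\pm te'\|$ and $t\mapsto\|e'\pm te\|$ equals $1$ at $0$ and $k$ at $1$, so it is at least $k$ for $t\ge1$. Hence
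$$\|\alpha e-\beta e'\|\ge k\min(|\alpha|,|\beta|).\tag{C.1}$$

**Drawing the poset.** We choose connected finite unions of segments $S_q$ with the following properties. Sets with incomparable labels are disjoint, and the two sets of each cover meet. There are finitely many intersection points, called *crossings*, and each lies in exactly two sets. Near a crossing $c$, the set with the lower label is a segment of $c+\mathbb Re$, and the set with the upper label is a segment of $c+\mathbb Re'$.

For $d=2$, start from a polygonal representation of the given string graph, and bend the four strands within a small disc around each crossing. For $d\ge3$, place one small cross for each cover, and join the segments with the same label by disjoint polygonal arcs in general position. An element that belongs to no cover receives a separate segment.

For $d=1$, instead take nondegenerate closed intervals $S_q$ with disjoint interiors that share an endpoint exactly for the covers. These shared endpoints are the crossings. The two intervals leave a crossing in opposite directions $e$ and $e'=-e$, so (C.1) holds with $k=2$ for the relevant values $\alpha,\beta\ge0$.

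Dilate the drawing by a large factor. We may then assume that distinct crossings are more than $10r$ apart, and that the local description holds throughout $B(c,5r)$. By compactness, we may also assume that two points in different sets are more than $5r$ apart, unless they lie on the two straight segments through a common crossing.

**Placing the points.** Choose $w\in(r/k,r)$. Obtain $X_q$ from $S_q$ by deleting $B(c,w)$ at each crossing where $q$ is the upper label. Obtain $Y_q$ from $S_q$ by deleting $B(c,w)$ at each crossing where $q$ is the lower label. Give both sets the label $q$.

Points with incomparable labels are more than $5r$ apart. Suppose that $p<q$ and that $x\in X_q$ and $y\in Y_p$ are within distance $5r$. Then $y=c+\alpha e$ and $x=c+\beta e'$ with $|\alpha|,|\beta|\ge w$. By (C.1), $\|x-y\|\ge kw>r$. This proves (C1) and separation. For a cover $p<q$, a crossing belongs to both $X_p$ and $Y_q$, which proves (C3).

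Outside the deleted balls, every point of $S_q$ belongs to both $X_q$ and $Y_q$, and the vertices at nearby such points lie in one component. Inside a deleted ball, the surviving vertex at each point is adjacent to the vertex of the opposite type at the nearer end of the gap, because $w<r$. When $d\ge2$, the vertex at the center is adjacent to both ends. When $d=1$, only one end lies in $S_q$. Since $S_q$ is connected, (C2) follows.

We have constructed a separated configuration. Passing to a finite subconfiguration completes the proof. ∎
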